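# A SHORT PROOF OF SINGH'S GLIVENKO–CANTELLI THEOREM FOR WEIGHTED EMPIRICALS

Claude

*Autonomous unpublished manuscript*

Consider independent real random variables with arbitrary distributions, and nonrandom real weights $w_j$. Let $D_n$ be the largest deviation of the first $n$ weighted empirical partial sums from their means. We represent all these deviations as iterated conditional expectations of a single weighted sum of uniform variables. Doob's $L^2$ inequality then gives $P[D_n\ge a]\le 128\exp\{-3a^2/(2\sum_1^n w_j^2)\}$ for $a>0$, provided the weights are not all zero. The theorem of Singh (1975) on the almost sure rate of $D_n$ follows at once.

*Key words and phrases.* Glivenko–Cantelli theorem, weighted empiricals, independent non-identically distributed, Doob's inequality.

## 1. Introduction.

Suppose $X_1,X_2,\dots$ are independent real random variables and $w_1,w_2,\dots$ are real numbers. For $\alpha\in[0,1]$ put
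$$Y_j(x)=\alpha I_{[X_j<x]}+(1-\alpha)I_{[X_j\le x]},\qquad F_j(x)=EY_j(x),$$
and
$$D_n=\sup_{x,\alpha}\max_{N\le n}\Big|\sum_1^N w_j\big(Y_j(x)-F_j(x)\big)\Big|.$$
Write $\sigma_n=(\sum_1^n w_j^2)^{1/2}$, and assume $\sigma_n>0$. Singh (1975) proved that $D_n=O(a_n)$ w.p. 1 whenever
$$a_n\ge\sigma_n\quad\text{and}\quad\sum_{n=1}^\infty \frac{a_n\sum_1^n|w_j|}{\sigma_n^2}\exp(-2a_n^2/\sigma_n^2)<\infty. \tag{1}$$
His proof applies a maximal inequality of Hoeffding (1963) on a grid and then tunes the mesh.

Tail bounds that do not involve $\sum|w_j|$ came later. Bretagnolle (1981) treated equal weights by comparison with the identically distributed case, and Marcus and Zinn (1984) treated general weights by symmetrization; see Chapter 25 of Shorack and Wellner (1986). Symmetrization gives the shortest earlier proof of Singh's theorem known to us. The recent short proofs of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality by Reeve (2024) and Le Boudec (2026) concern equal weights and a common distribution.

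The proof below needs no grid, no symmetrization and no comparison theorem. It rests on the fact that the function $1-2u$ has average $1-p$ over $(0,p)$ and average $-p$ over $(p,1)$. These are the two values of a centered indicator, and the same function serves for every $p$.

**THEOREM.** *Let the $X_j$ be independent, the $w_j$ real, and $\sigma_n>0$. If the positive numbers $a_n$ satisfy* (1), *or merely*
$$\sum_1^\infty \exp(-c\,a_n^2/\sigma_n^2)<\infty\quad\text{for some }c>0, \tag{2}$$
*then $D_n=O(a_n)$ w.p. 1.*

## 2. Proof of Theorem.

Since $\sum_1^n|w_j|\ge\sigma_n$, condition (1) implies (2) with $c=2$. Under (2), the lemma below makes $P[D_n\ge(2c/3)^{1/2}a_n]$ summable, and the Borel–Cantelli lemma gives the theorem.

We use Doob's $L^2$ inequality (Doob (1953), Chapter VII, Theorem 3.4). If $\{\mathcal F_t\}$ is a countable family of $\sigma$-fields totally ordered by inclusion, and $f\ge0$ is bounded, then
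$$E\big(\sup_t E[f\mid\mathcal F_t]\big)^2\le 4Ef^2. \tag{3}$$
(The countable case follows from the finite case by monotone convergence.)

**LEMMA.** *Under the assumptions on $X_j$, $w_j$ and $\sigma_n$ in the theorem, for all $n\ge1$ and $a>0$,*
$$P[D_n\ge a]\le128\exp\{-3a^2/(2\sigma_n^2)\}. \tag{4}$$

**PROOF OF THE LEMMA.** Let $p_j(x)=P[X_j\le x]$. As (4) involves only the law of the sample, we may take $X_j=\inf\{x:p_j(x)\ge U_j\}$ with the $U_j$ independent and uniform on $(0,1)$. Put
$$Z_N(x)=\sum_1^N w_j\big(I_{[U_j\le p_j(x)]}-p_j(x)\big),\qquad G=\sum_1^n w_j(1-2U_j).$$
The sum defining $D_n$ equals $\alpha Z_N(x-)+(1-\alpha)Z_N(x)$, and $Z_N$ is right continuous. So $D_n$ is the supremum of $|Z_N(x)|$ over $N\le n$ and rational $x$. From now on $x$ is rational.

Let $U$ be uniform on $(0,1)$ and $0\le p\le1$. Conditioning a function of $U$ on $U\vee p$ averages it over $(0,p)$ and leaves it unchanged on $(p,1)$. Conditioning on $U\wedge p$ does the reverse. The two averages of $1-2u$ are $1-p$ and $-p$, so
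$$E\big[\,E[1-2U\mid U\vee p]\ \big|\ U\wedge p\,\big]=I_{[U\le p]}-p\quad\text{w.p. 1}. \tag{5}$$
Let $A_x$, $B_x$ and $C_N$ denote conditional expectation given, respectively,
$$\big(U_j\wedge p_j(x)\big)_{j\le n},\qquad \big(U_j\vee p_j(x)\big)_{j\le n},\qquad (U_j)_{j\le N}.$$
Then $C_NG=\sum_1^Nw_j(1-2U_j)$. By independence, (5) applies to each term separately, and gives
$$Z_N(x)=A_xB_xC_N\,G\quad\text{w.p. 1}. \tag{6}$$

Each $p_j$ is nondecreasing, so the $\sigma$-fields of $A_x$ increase with $x$ and those of $B_x$ decrease. Those of $C_N$ increase with $N$. Thus (3) applies to each of the maximal operators
$$Af=\sup_xA_xf,\qquad Bf=\sup_xB_xf,\qquad Cf=\max_{N\le n}C_Nf.$$
Take $f=e^{\lambda|G|/2}$ with $\lambda>0$. By (6) and Jensen's inequality, w.p. 1 for all $x$ and $N$,
$$e^{\lambda|Z_N(x)|/2}\le A_xB_xC_Nf\le ABCf.$$
Take the supremum, square, and use (3) three times. Since $G$ is symmetric,
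$$Ee^{\lambda D_n}\le 4^3Ee^{\lambda|G|}\le128\,Ee^{\lambda G}\le128\,e^{\lambda^2\sigma_n^2/6}.$$
The last step uses independence and $Ee^{s(1-2U)}=\sum_{k\ge0}s^{2k}/(2k+1)!\le e^{s^2/6}$, which holds because $(2k+1)!\ge6^kk!$. Markov's inequality with $\lambda=3a/\sigma_n^2$ now gives (4). ∎

## 3. Remarks.

The symmetrization proof introduces an independent copy of the sample and then random signs. It removes the maximum over $N$ by Lévy's inequality for sums of processes. It then conditions on the sample, sorts it, and applies Lévy's inequality again to reach a scalar sum. Here the identity (6) reaches a scalar sum directly, and all the suprema are removed by the one scalar inequality (3). Atoms and negative weights need no separate treatment. The exponent also improves: symmetrization in its usual form gives $1/8$ where (4) has $3/2$.

Iterating Doob's inequality is a standard device for multiparameter martingales, going back to Wichura (1969) and Cairoli (1970). Martingales in the variable $x$ are classical for identically distributed samples, and Reeve (2024) uses a reverse filtration like that of $B_x$. The function $1-2u$ is the Wilcoxon score, up to sign. The contribution of this note is the representation (6), of which we know no earlier use for this purpose.

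The auxiliary inequality in Singh (1975) has exponent $2$, with a factor proportional to $a\sum_1^n|w_j|/\sigma_n^2$ in front, and (4) does not contain it. For the theorem, the exponent affects only the constant implicit in $O(a_n)$. If that constant is wanted, it can be recovered as follows. From (6) and (3),
$$ED_n\le8(EG^2)^{1/2}=8\sigma_n/\sqrt3<5\sigma_n.$$
McDiarmid (1989) shows that a function of independent variables, which changes by at most $c_j$ when its $j$th argument is altered, exceeds its mean by $a$ or more with probability at most $\exp(-2a^2/\sum c_j^2)$. For $D_n$ we may take $c_j=|w_j|$, so
$$P[D_n\ge a+5\sigma_n]\le\exp(-2a^2/\sigma_n^2),\qquad a>0.$$
Condition (1) forces $\sigma_n/a_n\to0$, and therefore gives $\limsup D_n/a_n\le1$ w.p. 1.

For $w_j\equiv1$, Singh asked whether a sub-Gaussian bound with universal constants holds without identical distributions, and whether the rate $(n\log\log n)^{1/2}$ does. Both answers are known to be affirmative from the work of Bretagnolle and of Marcus and Zinn. They can also be read off from (4), with the maximum over $N$ included. The first is (4) itself. For the second, (4) gives $P[D_{2^k}\ge(2^k\log k)^{1/2}]\le128k^{-3/2}$ for $k\ge2$. Since $D_n$ is nondecreasing in $n$, it follows that $D_n=O((n\log\log n)^{1/2})$ w.p. 1.

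## REFERENCES

[1] Bretagnolle, J. (1981). Statistique de Kolmogorov–Smirnov pour un échantillon non équiréparti. *Colloq. Internat. CNRS* **307** 39–44.

[2] Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV. Lecture Notes in Math.* **124** 1–27. Springer, Berlin.

[3] Doob, J. L. (1953). *Stochastic Processes.* Wiley, New York.

[4] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[5] Le Boudec, J.-Y. (2026). An elementary proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2607.04387.

[6] Marcus, M. B. and Zinn, J. (1984). The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case. *Ann. Probab.* **12** 335–360.

[7] McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics. London Math. Soc. Lecture Note Ser.* **141** 148–188. Cambridge Univ. Press.

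[8] Reeve, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

[9] Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

[10] Singh, R. S. (1975). On the Glivenko–Cantelli theorem for weighted empiricals based on independent random variables. *Ann. Probab.* **3** 371–374.

[11] Wichura, M. J. (1969). Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. *Ann. Math. Statist.* **40** 681–687.
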